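# Robust Exponential Adaptive Tracking with Contraction Metrics under Unmatched Analytic Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control contraction metrics are known to yield asymptotic adaptive tracking when the unknown parameters enter linearly. This paper allows the parameters to enter the drift and the input matrix analytically, with no matching, excitation, or identifiability condition. The parameter set is compact, each model satisfies the strong contraction conditions with uniform bounds, and the reference is bounded, has a Lipschitz derivative, and is feasible for each model. A sampled-data controller then achieves global exponential tracking at any rate below the contraction rate, uniformly in the parameter. Disturbances, sensor noise, and parameter drift of sufficiently small size $\eta$ add an error $O(\eta^\alpha)$ for some $\alpha>0$. For tame parameterizations, which include polynomials and sigmoidal networks, the overshoot is independent of the initial condition and of the reference. If the known-parameter overshoot is $R$, the worst-case adaptive overshoot for $p$ linear parameters is $R^{p+1}$ up to a factor $2^p$. With analyticity weakened to infinite differentiability, even boundedness can be impossible. The two lower bounds use time-varying plants.

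## I. Introduction

Classical adaptive designs for nonlinear systems rely on matching conditions or on a triangular structure [4]. Contraction analysis [2] and control contraction metrics (CCMs) [3] replace structural requirements on the nominal system by a differential stabilizability condition. Lopez and Slotine [1] brought these metrics into adaptive control. Their main theorems give asymptotic tracking for linearly parameterized uncertainty that is matched or one derivative away from the input. They later addressed unmatched linear parameters by adjusting the adaptation gain online [5], [6], again with asymptotic conclusions. Bounds on transients and residual errors appear in [7], [8].

The closest exponential result is that of Karafyllis, Kontorinaki, and Krstic [10], which builds on [9]. Their controller refits the model when a Lyapunov function behaves badly. With $p$ linear parameters it changes the estimate at most $p$ times and regulates at the nominal rate. The analysis uses exact continuous measurements and does not treat noise or disturbances.

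Results for nonlinear parameterizations typically require convexity or monotonicity [11], [12], or a supervisor whose candidate controllers are robust enough to cover the uncertainty [13], [14]. In discrete time, Ho et al. [15] bound the number of mistakes by selecting models consistent with the data. Recently, Li [16] obtained time-averaged tracking and robustness for continuous parameterizations in discrete time, under linear growth, invertibility, and minimum-phase assumptions.

A known model with a CCM satisfies $|x(t)-x_d(t)|\le Re^{-\lambda t}|x(0)-x_d(0)|$. The question studied here is whether a bound of this kind survives when the model is unknown, nonlinearly parameterized, and observed through noisy samples. Each change of estimate changes the metric and can multiply the distance to the reference, so the number of changes must be bounded independently of the accuracy sought. For analytic parameterizations such a bound follows from a dimension argument, and the Łojasiewicz inequality preserves it under small errors in the data.

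The use of performance-triggered refits, and the count $p$ in the linear case, come from [9], [10]. The quantity bounded below is a zero-tolerance form of the eluder dimension of Russo and Van Roy [17]. Dimension counting for analytic families was used in identification by Sontag [18].

**Statement of contributions:** Under Assumptions 1–3 (an analytic parameterization on a compact set, a bounded reference feasible for every model, and uniform strong CCMs), Theorem 1 removes the matching and linearity conditions of [1]. It also replaces asymptotic convergence by an exponential bound that is uniform in the parameter and tolerates small disturbances, noise, and drift. Compared with [10], it adds nonlinear parameterizations, tracking, sampled measurements, and robustness. For matched uncertainty the overshoot is arbitrarily close to the known-parameter value $R$. Within the class of time-varying plants, Theorem 2 shows that the exponent in the overshoot $R^{p+1}$ is optimal, and Theorem 3 shows that smoothness cannot replace analyticity. Proposition 2 removes the parameter bounds in the unperturbed case, at the cost of uniformity.

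## II. Problem Formulation & Preliminaries

The plant and its measurement are
$$\dot x=F(x,u,t,\theta)+d,\qquad y=x+\nu,\qquad F(x,u,t,\theta)=f(x,t,\theta)+B(x,t,\theta)u. \tag{1}$$
Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $B$ has columns $b_i$. The unknown parameter lies in a known nonempty compact set $\Theta\subset\mathbb R^p$, which need not be convex or connected. Candidate values are denoted by $\vartheta$.

The *perturbation level* is at most $\eta$ if $d$ is measurable, $|d(t)|\le\eta$, $|\nu(t)|\le\eta$, and $\theta(t)\in\Theta$ is $\eta$-Lipschitz in time. Thus $\eta=0$ describes a constant parameter and exact data.

A function of $(x,t)$, and possibly of $\vartheta$, is *locally bounded* if it is bounded on $\{|x|\le b\}\times[0,\infty)\times\Theta$ for every $b$. It is *regular* if it is $C^2$ in $(x,t)$ and its $(x,t)$-derivatives of orders zero to two are locally bounded.

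**Assumption 1.** $[\,f\ \ B\,](x,t,\vartheta)=G(\psi(x,t),\vartheta)$, where $\psi$ is a regular map into $\mathbb R^q$ and $G$ is real analytic on $\mathbb R^q\times\Omega$ for an open set $\Omega\supset\Theta$.

The features $\psi$ need not be analytic. The model $f(x)-\Delta(x)^\top\theta+B(x)u$ of [1], with $C^2$ data, is obtained by listing the entries of $f,\Delta,B$ in $\psi$.

**Assumption 2.** The reference $x_d$ is bounded and $\dot x_d$ is Lipschitz. There is a bounded function $u_d$ with $\dot x_d(t)=F(x_d(t),u_d(t,\vartheta),t,\vartheta)$ for all $t\ge0$ and $\vartheta\in\Theta$.

If $x_d$ is only known to be feasible for the true constant parameter, with a given input bound, one can discard the parameters for which it is not. The remaining set is still compact.

A set is called *definable* if it is definable in the structure $\mathbb R_{\mathrm{an,exp}}$. Such sets are built from polynomial inequalities, the exponential, and analytic functions restricted to compact boxes, using finitely many Boolean operations and projections. A function is definable if its graph is. The following facts will be used.

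* **(F1)** Every definable set is a finite union of analytic cells [20]. These are connected analytic submanifolds. Each nonempty fiber of a cell over its leading coordinates is again an analytic cell.
* **(F2)** A definable subset of a cell with empty relative interior has smaller dimension than the cell [21, Ch. 4].
* **(F3)** Let $g_1,g_2\ge0$ be continuous subanalytic functions on a compact subanalytic set, and suppose $g_1=0$ implies $g_2=0$. Then $g_1\ge c\,g_2^{\tau}$ for some $c>0$ and $\tau\ge1$. This is the Łojasiewicz inequality [22, Thm. 6.4].

**Definition 1.** The parameterization is *tame* if the map $G$ in Assumption 1 is definable.

Any analytic $G$ given by a finite formula in arithmetic operations, $\exp$, $\log$, and $\arctan$ is tame. This includes tanh, sigmoid, softplus, and Gaussian networks with all weights unknown. The function $\sin(\vartheta x)$ is analytic but not definable.

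## III. Review of Contraction Metrics

Write $\partial_vM=\sum_i v_i\,\partial M/\partial x_i$. The next assumption is the strong CCM condition of [3], stated with its differential gain and imposed for each frozen parameter.

**Assumption 3.** There are constants $\lambda>0$ and $R\ge1$, a regular symmetric matrix $M(x,t,\vartheta)$ with $I\preceq M\preceq R^2I$, and a locally bounded gain $K(x,t,\vartheta)$, continuous in $x$, such that for all $\vartheta\in\Theta$
$$\frac{\partial M}{\partial t}+\partial_fM+\Big(\frac{\partial f}{\partial x}+BK\Big)^{\!\top}M+M\Big(\frac{\partial f}{\partial x}+BK\Big)\preceq-2\lambda M, \tag{2}$$
$$\partial_{b_i}M+\frac{\partial b_i}{\partial x}^{\!\top}M+M\frac{\partial b_i}{\partial x}=0,\qquad i=1,\dots,m. \tag{3}$$

The usual matrix inequality with a scalar multiplier $\sigma$ gives (2) with $K=-\tfrac12\sigma B^\top M$. Neither $M$ nor $K$ has to be continuous in $\vartheta$.

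Fix $\Lambda\in[1,R]$ with $M(x,t,\vartheta)\preceq\Lambda^2M(x,t,\vartheta')$ for all arguments. The choice $\Lambda=R$ is always possible.

*Remark 1.* Suppose the uncertainty is matched, so that $f=f_0-B\varphi(x,t,\vartheta)$ with $f_0,B$ known and $\varphi$ regular. If $(M,K_0)$ satisfies (2) and (3) for $f_0$, then $(M,K_0+\partial\varphi/\partial x)$ does so for $f$. Hence $\Lambda=1$. This is the content of [1, Lemma 1].

*Remark 2.* Let $B$ be independent of $x$. Let $\zeta(x,t,\vartheta)$ be coordinates whose Jacobian $S=\partial\zeta/\partial x$ is regular, uniformly bounded together with its inverse, and constant along the $b_i$. Suppose a feedback with locally bounded, continuous Jacobian $K$ gives $\zeta$-dynamics whose Jacobian has symmetric part at most $-\lambda I$. Then a constant multiple of $S^\top S$ satisfies Assumption 3, since (2) expresses the decay of $|S\delta_x|^2$ at rate $2\lambda$.

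Let $V_\vartheta(y,t)$ be the Riemannian distance from $x_d(t)$ to $y$ in the metric $M(\cdot,t,\vartheta)$. Then
$$|y-x_d(t)|\le V_\vartheta(y,t)\le R\,|y-x_d(t)|,\qquad V_\vartheta\le\Lambda V_{\vartheta'}. \tag{4}$$
The metric is complete, so there is a minimal constant-speed geodesic $\gamma:[0,1]\to\mathbb R^n$ from $x_d(t)$ to $y$. Choose any such geodesic, write $\gamma_s=\partial\gamma/\partial s$, and set
$$u_{ccm}(y,t,\vartheta)=u_d(t,\vartheta)+\int_0^1K(\gamma(s),t,\vartheta)\,\gamma_s(s)\,ds. \tag{5}$$
This is the controller of [3]. Only the following one-step property is needed.

**Lemma 1.** *Under Assumptions 1–3, for every $b>0$ there is $L_b$ with the following property. If $|y-x_d(t)|\le b$, $\vartheta\in\Theta$, and $u=u_{ccm}(y,t,\vartheta)$, then $|u|\le L_b$ and, for all $h\in(0,1]$ and $v\in\mathbb R^n$,*
$$V_\vartheta(y+hv,t+h)\le e^{-\lambda h}V_\vartheta(y,t)+L_bh^2+Rh\,|v-F(y,u,t,\vartheta)|.$$

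*Proof.* See Appendix.

## IV. Exponential Adaptive Control with Contraction Metrics

### A. Overview

The controller keeps its estimate while the Riemannian distance stays below a decaying envelope. By Lemma 1, a crossing of the envelope exhibits a sample that the current model predicts badly. That sample is stored and the model is refitted. Section IV-B bounds how often this can happen, and Section IV-C gives the controller and the main theorem. Lower bounds, two modifications, and computation follow.

### B. Analytic Uncertainty

A *record* is a vector $w=(\xi,u,v)\in\mathbb R^{q+m+n}$ of features, input, and observed velocity. Its *residual* is
$$g(w,\vartheta)=v-G(\xi,\vartheta)\begin{bmatrix}1\\u\end{bmatrix}.$$
Fix a finite union $P$ of compact boxes with $\Theta\subset P\subset\Omega$.

**Definition 2.** A *sequence of length $L$* consists of records $w_0,\dots,w_{L-1}$ and parameters $\vartheta_0,\dots,\vartheta_L\in P$. It is a *chain* if
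$$g(w_j,\vartheta_k)=0\quad(j<k\le L),\qquad g(w_k,\vartheta_k)\ne0\quad(k<L).$$
Infinite chains are defined in the same way.

In a chain, each model explains all earlier records and is refuted by the next one. Deleting pairs $(w_k,\vartheta_k)$ from a chain leaves a chain.

**Lemma 2.** *Under Assumption 1:*

1. *There is no infinite chain.*
2. *Chains whose records lie in a given closed ball have bounded length.*
3. *If the parameterization is tame, there is a common bound on the length of all chains.*
4. *If $G$ is affine in $\vartheta$, all chains have length at most $p$.*

*Proof.* See Appendix.

Sampled data are never fitted exactly, and the region they come from grows with every update. The next lemma handles both difficulties. Given $a>0$ and closed balls $\mathcal W_*,\mathcal W_0,\mathcal W_1,\dots$, call a sequence *admissible* if, for each of its records,
$$w_k\in\mathcal W_k,\qquad\text{and}\qquad w_k\in\mathcal W_*\ \text{ or }\ |g(w_k,\vartheta_k)|\ge a.$$

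**Lemma 3.** *Under Assumption 1, there is an integer $N\ge0$ such that no admissible chain has length greater than $N$. For any such $N$ there are $c>0$ and $\tau\ge1$ such that every admissible sequence of length $N+1$ satisfies*
$$\max_{j<k\le N+1}|g(w_j,\vartheta_k)|\ \ge\ c\,\min_{k\le N}|g(w_k,\vartheta_k)|^{\tau}. \tag{6}$$

*Proof.* See Appendix.

### C. Adaptive Controller

Fix a target rate $\lambda'\in(0,\lambda)$ and a margin $\varepsilon\in(0,1]$, and put $\mu=(\lambda+\lambda')/2$.

The controller runs in *epochs*. An epoch starts at a time $t_0$ with a *size* $\rho>0$ satisfying $\rho\ge|y(t_0)-x_d(t_0)|$. The size determines an update budget $N=N(\rho)$, a fitting tolerance $\beta=\beta(\rho)$, and a sampling period $h=h(\rho)$, all specified in the proof of Theorem 1. Define
$$C(\rho)=(1+\varepsilon)R\Lambda^{N},\qquad T=\frac{\log C(\rho)}{\mu-\lambda'},\qquad\kappa=(1+\varepsilon)^{1/(N+1)}, \tag{7}$$
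and the envelopes
$$\ell_k(t)=R(\kappa\Lambda)^k\rho\,e^{-\mu(t-t_0)}.$$
The sampling times are $t_i=t_0+ih$, and $T/h$ is an integer.

Each epoch begins with an empty memory, a counter $k=0$, and any estimate $\hat\theta\in\Theta$. Write $y_i=y(t_i)$. On $[t_i,t_{i+1})$ apply the constant input $u_i=u_{ccm}(y_i,t_i,\hat\theta)$. At $t_{i+1}$ form
$$w=\Big(\psi(y_i,t_i),\ u_i,\ \frac{y_{i+1}-y_i}{h}\Big),\qquad V^+=V_{\hat\theta}(y_{i+1},t_{i+1}),$$
and take one of three actions.

* **Keep.** If $V^+\le\ell_k(t_{i+1})$, change nothing.
* **Update.** If $\ell_k(t_{i+1})<V^+\le\kappa\ell_k(t_{i+1})$ and $k<N$, store $w$ and increase $k$ by one. Replace $\hat\theta$ by any point of $\Theta$ that minimizes, to within $\beta$, the largest residual norm over the stored records.
* **Abort.** Otherwise, start a new epoch of size $\max\{2\rho,\ |y_{i+1}-x_d(t_{i+1})|\}$.

If the sample at $t_0+T$ is processed without an abort, the epoch is *complete*. The next epoch then starts with size $\rho e^{-\lambda'T}$.

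**Theorem 1.** *Let Assumptions 1–3 hold, and fix $\lambda'\in(0,\lambda)$ and $\varepsilon\in(0,1]$. There are design functions $N,\beta,h$ with $N$ nondecreasing, constants $c_0,\alpha>0$, and a positive function $\eta_0$ with the following property.*

*Start the controller with any size $\rho_0>0$ such that $\rho_0\ge|y(0)-x_d(0)|$, and let the perturbation level be at most $\eta\le\eta_0(\rho_0)$. Then the solution exists for all $t\ge0$, the sampling times do not accumulate, the input is bounded, and*
$$|x(t)-x_d(t)|\ \le\ (1+\varepsilon)\,R\,\Lambda^{N(\rho_0)}\,\rho_0\,e^{-\lambda't}+c_0\,\eta^{\alpha}. \tag{8}$$
*If $\eta=0$, no epoch aborts. Furthermore:*

*(a) If the parameterization is tame, $N$ can be taken constant, depending only on $G$ and $\Theta$.*

*(b) If $G$ is affine in $\vartheta$, one can take $N=p$.*

*Proof.* See Appendix.

*Remark 3.* For $\eta=0$ and $x(0)\ne x_d(0)$, take $\rho_0=|x(0)-x_d(0)|$. In cases (a) and (b), (8) is then the inequality that defines universal exponential stabilizability in [3]. Its overshoot does not depend on the true parameter, the initial state, the reference, or $\lambda'$.

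*Remark 4.* For matched uncertainty $\Lambda=1$, so the overshoot is $(1+\varepsilon)R$ for every analytic parameterization, however large $p$ and $\Theta$ are.

### D. Limits of Adaptation

The next two results apply to every deterministic causal controller that produces a locally integrable input, even one that measures the state exactly and continuously.

**Theorem 2.** *Let $R>1$, $\lambda>0$, $t_*>0$, and $p\ge1$. There is a planar linear time-varying system, affine in $\theta\in[-1,1]^p$, that satisfies Assumptions 1–3 with $x_d=0$ and these $R,\lambda$, and has the following property. For every controller, some constant $\theta$ gives, from $x(0)=(1,0)$,*
$$|x(t_*)|\ \ge\ R\Big(\frac{R+R^{-1}}2\Big)^{p}e^{-\lambda t_*}\,|x(0)|.$$

*Proof.* See Appendix.

The time $t_*$ is arbitrary. Hence the best achievable overshoot, in the worst case over plants satisfying Assumptions 1–3 with $p$ linear parameters, lies between $2^{-p}R^{p+1}$ and $R^{p+1}$.

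**Theorem 3.** *There is a planar time-periodic system with $\Theta=[0,1]$ and $x_d=0$ that satisfies Assumptions 1–3, except that $G$ is only $C^\infty$, and has the following property. For every controller, some constant $\theta$ makes the solution from $x(0)=(1,0)$ unbounded.*

*Proof.* See Appendix.

The construction embeds in a plant with a CCM a simple version of the discrete-time obstruction of Xie and Guo [19].

### E. Deadzone & Parameter Bounds

The sampling period in Theorem 1 tends to zero with the size of the epoch. A deadzone prevents this.

**Proposition 1.** *In the setting of Theorem 1, let $0<\Phi\le1$ and replace every size $\rho$ by $\max\{\rho,\Phi\}$. Then the sampling period has a positive lower bound determined by the design data, $\Phi$, and $\rho_0$. The estimate (8) holds with $C(1)\Phi$ added to its right side.*

*Proof.* See Appendix.

The basic theorems of [1] do not assume known parameter bounds. Such bounds can be dropped here too if only convergence is required.

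**Proposition 2.** *Let $\theta$ belong to the union of known compact sets $\Theta_1\subset\Theta_2\subset\cdots$, on each of which Assumptions 1–3 hold with the same $\lambda$. Suppose $\eta=0$ and the state is monitored continuously. For every $\lambda'\in(0,\lambda)$, one controller gives $|x(t)-x_d(t)|=O(e^{-\lambda't})$ for all such $\theta$ and all $x(0)$. The implied constant may depend on $\theta$ and $x(0)$.*

*Proof.* See Appendix.

### F. Offline/Online Computation

Offline, the metric is designed for frozen parameters, without reference to the adaptation. Online, each sample requires one geodesic, and a second one if the estimate changes. The memory holds at most $N$ records, and no derivative of the state is measured.

The fit is a convex problem when $G$ is affine in $\vartheta$ and $\Theta$ is convex. In general, a finite grid attains the tolerance $\beta$, although it may be large. The constants supplied by (F1) and (F3) are proved to exist but are not computed here, and the resulting sampling period may be very conservative.

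## V. Illustrative Example

Take $x_d=0$, $u_d=-1$, and
$$\dot x_1=-x_1-x_1^3+\tanh(\theta_1x_2),\qquad\dot x_2=\theta_2x_3+\tanh(\theta_3x_1),\qquad\dot x_3=u+e^{\theta_4x_1x_3},$$
with $|\theta_1|,|\theta_3|,|\theta_4|\le1$ and $1\le|\theta_2|\le2$. Three parameters enter nonlinearly, and one of these terms grows faster than any polynomial. The term containing $\theta_1$ lies outside $\operatorname{span}\{B,ad_fB\}$, so extended matching fails. At the target all models agree, so the reference provides no excitation.

Let $\zeta=(x_1,\ x_2,\ x_2+\theta_2x_3+\tanh(\theta_3x_1))$. Its Jacobian is independent of $x_3$ and is bounded with bounded inverse. Since $\theta_2\neq0$, a smooth feedback gives
$$\dot\zeta_1=-\zeta_1-\zeta_1^3+\tanh(\theta_1\zeta_2),\qquad\dot\zeta_2=-\zeta_2+\zeta_3,\qquad\dot\zeta_3=-\zeta_3.$$
The symmetric part of the Jacobian of this system is at most $(-1+1/\sqrt2)I$. By Remark 2, Assumption 3 holds with $\lambda=1/4$.

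No metric serves all parameters. Indeed, let $W=M^{-1}$ be a common dual metric, which is independent of $x_3$ by (3). At $x=0$ and $\theta_3=0$, (2) implies
$$-\partial_tW_{22}+2\theta_2W_{23}\le-2\lambda W_{22}.$$
Adding the cases $\theta_2=\pm1$ forces $W_{22}$ to grow exponentially, which contradicts its boundedness.

The parameterization is tame, with $\psi=x$. Theorem 1(a) therefore gives, for each $\lambda'\in(0,1/4)$, a controller with $|x(t)|\le Ce^{-\lambda't}|x(0)|$ in the unperturbed case. One constant $C$ serves all $\theta$ and all $x(0)\ne0$. Small perturbations add $O(\eta^\alpha)$.

## VI. Discussion

For analytic parameterizations on compact sets, uniform strong CCMs for the individual models suffice for exponential adaptive tracking of a common bounded reference. The estimate need not converge. The cost of adaptation is a factor $\Lambda$ for each refuted model within an epoch.

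The result has three main limitations. The admissible perturbation level depends on the initial error, so (8) is not a global input-to-state estimate. References recomputed from the estimate, as in [5], are not covered. The controller is hybrid and, without a deadzone, samples ever faster as the error vanishes. It also remains open whether the factor $2^p$ between Theorems 1 and 2 can be closed, and whether Theorems 2 and 3 hold for time-invariant plants.

## Appendix

**Proof of Lemma 1.** Suppress $\vartheta$ and put $V=V_\vartheta(y,t)\le Rb$. Since $|\gamma_s|\le V$, the geodesic stays in a bounded set depending only on $b$. So does the input path
$$\upsilon(s)=u_d(t,\vartheta)+\int_0^sK(\gamma,t)\gamma_s\,ds',$$
which ends at $u$. Define $\gamma^h(s)=\gamma(s)+hF(\gamma(s),\upsilon(s),t)$. With $A=\partial F/\partial x$ evaluated at $(\gamma(s),\upsilon(s),t)$,
$$\gamma^h_s=\big(I+h(A+BK)\big)\gamma_s.$$

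For fixed $s$, let $Q(h)=(\gamma^h_s)^\top M(\gamma^h(s),t+h)\gamma^h_s$. Then $Q(0)=V^2$ and
$$Q'(0)=\gamma_s^\top\big(\partial_tM+\partial_FM+(A+BK)^\top M+M(A+BK)\big)\gamma_s\le-2\lambda V^2,$$
because the terms containing $\upsilon$ vanish by (3) and the rest is (2). Regularity gives $|Q''(h)|\le2c\,V^2$ on $[0,1]$, with $c$ depending only on $b$. Thus $Q(h)\le V^2(e^{-2\lambda h}+ch^2)$. The length of $\gamma^h$ in the metric at time $t+h$ is therefore at most $V(e^{-\lambda h}+\tfrac12ce^{\lambda}h^2)$.

The endpoint $\gamma^h(0)=x_d(t)+h\dot x_d(t)$ is within $\tfrac12\operatorname{Lip}(\dot x_d)h^2$ of $x_d(t+h)$. The endpoint $\gamma^h(1)$ is at Euclidean distance $h|v-F(y,u,t)|$ from $y+hv$. Joining these two pairs by segments and using $M\preceq R^2I$ proves the claim. ∎

**Proof of Lemma 2.** *Parts 2 and 3.* Let $\mathcal W$ be the given ball, or the whole record space in the tame case. In either case $g$ is definable on $\mathcal W\times P$. Consider chains with records in $\mathcal W$.

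The claim is that, for every definable family $(Z_z)$ of subsets of $P$, the number of pairs $(w_k,\vartheta_k)$ in a chain with $\vartheta_k\in Z_z$ is bounded independently of the chain and of $z$. The constant family $Z_z=P$ then gives the result.

Use induction on the largest dimension of the sets $Z_z$. The case where all are empty is trivial. Apply (F1) to $\{(z,\vartheta):\vartheta\in Z_z\}$. Bounds for finitely many cells can be added, so it suffices to treat a family whose nonempty members are analytic cells. For $w\in\mathcal W$, set
$$Z'_{z,w}=\{\vartheta\in Z_z:g(w,\vartheta)=0\}$$
if $g(w,\cdot)$ does not vanish identically on $Z_z$, and $Z'_{z,w}=\emptyset$ otherwise. This is a definable family.

Since $Z_z$ is a connected analytic manifold, the identity theorem shows that $Z'_{z,w}$ has empty interior in it. By (F2) its dimension is smaller, so the induction hypothesis gives a bound $L'$ for the new family. If $j$ is the first index with $\vartheta_j\in Z_z$, then $g(w_j,\vartheta_j)\ne0$, and every later $\vartheta_k\in Z_z$ belongs to $Z'_{z,w_j}$. The count is at most $1+L'$.

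*Part 1.* For each fixed $w$, the restriction of $g(w,\cdot)$ to $P$ is definable. Given an infinite chain, the same induction, applied to single sets, shows that each definable $Z\subset P$ contains $\vartheta_k$ for only finitely many $k$. This is absurd for $Z=P$.

*Part 4.* The sets $\{\vartheta\in\mathbb R^p:g(w_j,\vartheta)=0\text{ for all }j<k\}$, $k=0,\dots,L$, are nonempty, strictly decreasing affine subspaces. Hence $L\le p$. ∎

**Proof of Lemma 3.** Suppose there are admissible chains of unbounded length. By compactness of $\mathcal W_k\times P$ and a diagonal argument, there is a sequence of them, with lengths tending to infinity, along which two things hold for each $k$. The pair $(w_k,\vartheta_k)$ converges, and the statement $w_k\in\mathcal W_*$ is either eventually true or eventually false.

The pairs of a chain whose records lie in $\mathcal W_*$ form a chain. By Lemma 2(2), the statement is therefore eventually true for only finitely many $k$. For all other $k$, the limiting pair satisfies $|g(w_k,\vartheta_k)|\ge a$. The equalities $g(w_j,\vartheta_k)=0$ for $j<k$ also pass to the limit. These limiting pairs form an infinite chain, contrary to Lemma 2(1). So $N$ exists.

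The admissible sequences of length $N+1$ form a compact semianalytic set. The maximum and the minimum in (6) are continuous subanalytic functions on it. Where the maximum vanishes, so does the minimum, since otherwise the sequence would be a chain. Now (F3) gives (6). ∎

**Proof of Theorem 1.**

*Step 1: the update budget.* Put $a=(\lambda-\mu)e^{-\lambda}/(2R)$. For $b>0$, consider the records $w=(\psi(y,t),u_{ccm}(y,t,\vartheta),v)$ with
$$|y-x_d(t)|\le b,\qquad\vartheta\in\Theta,\qquad\min_\Theta|g(w,\cdot)|\le1.$$
By Lemma 1 and local boundedness, they lie in a closed ball $\mathcal W(b)$.

For each integer $r\ge1$, apply Lemma 3 with
$$\mathcal W_*=\mathcal W(1),\qquad\mathcal W_k=\mathcal W\big(R(2\Lambda)^kr\big)$$
to obtain $N_r$. Increase these integers if necessary to make them nondecreasing in $r$. In cases (a) and (b), use instead the constant from Lemma 2(3) or 2(4). Let $c_r,\tau_r$ be the corresponding constants in (6), and set $N(\rho)=N_{\lceil\rho\rceil}$. The quantities $C,T,\kappa$ then depend on $\rho$ only through $r=\lceil\rho\rceil$.

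*Step 2: estimates over one sample.* Whatever the perturbations are, an epoch that has not aborted satisfies
$$|y_i-x_d(t_i)|\le V_{\hat\theta}(y_i,t_i)\le\ell_k(t_i) \tag{9}$$
after the action at $t_i$. This holds at $t_0$ by (4). An update preserves it because $\Lambda\kappa\ell_k=\ell_{k+1}$. At completion,
$$\ell_k(t_0+T)\le C(\rho)\rho e^{-\mu T}=\rho e^{-\lambda'T},$$
so the next size does bound the measured error.

Let $\eta\le1$. By (9) and Lemma 1, $y_i$, $x(t_i)$, and $u_i$ are bounded in terms of $r$. So is $|\dot x|$ while $x$ stays within unit distance of $x(t_i)$. Consequently there is $D_r\ge1$ such that, if $D_rh\le1$, the solution exists on $[t_i,t_{i+1}]$ and
$$|x(t)-x_d(t)|\le\ell_k(t)+D_rh+\eta\qquad(t_i\le t\le t_{i+1}), \tag{10}$$
$$V^+\le e^{-\lambda h}\ell_k(t_i)+D_rh^2+Rh\,|g(w,\hat\theta)|, \tag{11}$$
$$V^+\le\ell_k(t_{i+1})+D_r(h+\eta), \tag{12}$$
$$|g(w,\theta(t_0))|\le D_r(h+\eta/h). \tag{13}$$
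Here $k$ and $\hat\theta$ are the values in force during the step.

Inequality (10) follows from (9) and the bounds on $\dot x$, $\dot x_d$, and $\dot\ell_k$. Inequality (11) is Lemma 1. It implies (12), because $\mu<\lambda$ and $h|g(w,\hat\theta)|\le|y_{i+1}-y_i|+h|F(y_i,u_i,t_i,\hat\theta)|=O(h+\eta)$. For (13), write
$$g(w,\theta(t_0))=\frac1h\int_{t_i}^{t_{i+1}}\!\big[F(x(t),u_i,t,\theta(t))-F(y_i,u_i,t_i,\theta(t_0))+d(t)\big]dt+\frac{\nu(t_{i+1})-\nu(t_i)}h.$$
For bounded $x,u$ and parameters in $\Theta$, the map $F$ is Lipschitz in $(x,t,\vartheta)$. Also $|x(t)-y_i|=O(h+\eta)$, $|\theta(t)-\theta(t_0)|\le T\eta$, and $h\le1$. This gives (13).

Let $\underline\ell=R\rho e^{-\mu T}$, the smallest envelope value in the epoch. Complete the design by setting
$$\beta(\rho)=\min\Big\{1,\ (\kappa-1)\underline\ell,\ a\underline\ell,\ \tfrac13c_r(a\underline\ell)^{\tau_r}\Big\},\qquad h(\rho)=\frac{T}{\lceil2D_rT/\beta\rceil}. \tag{14}$$
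Then $2D_rh\le\beta\le1$. By (10), throughout every epoch, aborted or not,
$$|x(t)-x_d(t)|\le\kappa\ell_N(t)+\eta=C(\rho)\rho\,e^{-\mu(t-t_0)}+\eta. \tag{15}$$

*Step 3: an epoch with $\eta\le h^2$ does not abort.* In this case (12)–(14) give, at every step,
$$V^+\le\kappa\ell_k(t_{i+1}),\qquad|g(w,\theta(t_0))|\le\beta. \tag{16}$$
An abort therefore requires $N+1$ crossings $V^+>\ell_k(t_{i+1})$, one for each $k=0,\dots,N$. Suppose they occur. Let $w_k$ be the record of the crossing with counter $k$, and let $\vartheta_k$ be the estimate in force during that step. Put $\vartheta_{N+1}=\theta(t_0)$.

Since $h\le1$, one has $e^{-\mu h}-e^{-\lambda h}\ge(\lambda-\mu)he^{-\lambda}=2aRh$. At a crossing, (11) and $D_rh\le a\underline\ell$ thus imply
$$|g(w_k,\vartheta_k)|\ge a\,\ell_k(t_i)\ge a\underline\ell. \tag{17}$$

The resulting sequence is admissible. Indeed, $\kappa\le2$ gives $\ell_k(t_i)\le R(2\Lambda)^kr$, so $w_k\in\mathcal W_k$ by (9) and (16). If $\ell_k(t_i)\le1$, then also $w_k\in\mathcal W_*$. Otherwise (17) gives $|g(w_k,\vartheta_k)|\ge a$.

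By (16), $\theta(t_0)$ fits all records to within $\beta$. The fitting rule therefore ensures $|g(w_j,\vartheta_k)|\le2\beta$ whenever $j<k\le N+1$. Now (6), (17), and (14) yield
$$2\beta\ge c_r(a\underline\ell)^{\tau_r}\ge3\beta,$$
a contradiction.

*Step 4: joining the epochs.* By (14), $h\ge\beta T/(2D_rT+1)$. Hence there is $c'>0$ with $h(\rho)^2\ge c'\rho^{2\tau_1}$ for $0<\rho\le1$. Moreover, $h$ has a positive lower bound on $[1,r_0]$, where $r_0=\lceil\rho_0\rceil$. Put
$$\alpha=\frac1{2\tau_1},\qquad\rho_*=(\eta/c')^{\alpha},\qquad\rho^*=2C(1)\rho_*+2\eta.$$
Choose $\eta_0(\rho_0)\in(0,1]$ so that $\eta\le\eta_0(\rho_0)$ implies both $\rho^*\le1$ and $\eta\le h(\rho)^2$ on $[1,r_0]$.

By Step 3, an epoch of size $\rho\le r_0$ can abort only if $\rho<\rho_*$. In that case (15) shows that the next size is at most $\rho^*$. A complete epoch multiplies the size by $e^{-\lambda'T}$. By induction, an epoch starting at time $t_0$ has size
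$$\rho\le\max\{\rho_0e^{-\lambda't_0},\ \rho^*\}\le r_0. \tag{18}$$
For $\eta=0$ one has $\rho_*=0$, so no abort occurs.

Each abort at least doubles the size, so (18) excludes an infinite run of consecutive aborts. Hence infinitely many epochs are complete. Each of them lasts at least $\log C(1)/(\mu-\lambda')>0$, and every epoch has finitely many samples. The solution is therefore global and the sampling times do not accumulate. The input is bounded by (9), (18), and Lemma 1.

Finally, (15), (18), $\mu>\lambda'$, and the monotonicity of $C$ give
$$|x(t)-x_d(t)|\le C(\rho_0)\rho_0e^{-\lambda't}+C(1)\rho^*+\eta.$$
Since $\eta\le\eta^\alpha$, this is (8), with $c_0$ and $\alpha$ independent of $\rho_0$. ∎

**Proof of Theorem 2.** Let $e_1,e_2$ be the standard basis and $J=e_2e_1^\top-e_1e_2^\top$. Set
$$m_2=\sqrt{(R^2+1)/2},\qquad m_1=R/m_2,\qquad S_0=\operatorname{diag}(m_1,m_2),\qquad\phi=\arccos(m_1/m_2).$$
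Then $1\le m_1\le m_2\le R$ and $m_2/m_1=(R+R^{-1})/2$.

Divide $[0,t_*]$ into slots numbered $0,\dots,3p+1$. Let $\omega_j\ge0$ be smooth, supported inside slot $j$, and of integral one. Put $\varpi=\omega_0\log(R/m_1)+\omega_{3p+1}\log m_1$. The plant is
$$\dot x=-\lambda x+\varpi x_1e_1+\sum_{k=1}^p\Big[\omega_{3k-2}\,u\,e_2-\theta_k\,\omega_{3k-1}(\sin\phi)\,x_1e_2+\theta_k\,\omega_{3k}\,\phi\,S_0^{-1}JS_0x\Big].$$
It is affine in $\theta$, and Assumptions 1 and 2 hold with $x_d=0$ and $u_d=0$.

*The metric.* Define $s_1(0)=R$, $s_2(0)=0$, and
$$\dot s_1=-\varpi s_1,\qquad\dot s_2=\sin\phi\sum_k\theta_k(\omega_{3k-2}-\omega_{3k-1}).$$
Let $\zeta=Sx=(s_1x_1,\ m_2(x_2-s_2x_1))$. With $u=\theta_k(\sin\phi)x_1$ in slot $3k-2$, differentiation in each slot gives
$$\dot\zeta=-\lambda\zeta+\phi\sum_k\theta_k\omega_{3k}J\zeta.$$
So $M=S^\top S$ satisfies (2) and (3).

When $s_2=0$, the eigenvalues of $M$ are $s_1^2$ and $m_2^2$, which lie in $[1,R^2]$. Otherwise $s_1=m_1$ and $|s_2|\le\sin\phi$. Then $\det M=R^2$ and
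$$\operatorname{tr}M\le m_1^2+m_2^2\sin^2\phi+m_2^2=R^2+1,$$
so the eigenvalues again lie in $[1,R^2]$.

*The lower bound.* Put $z=e^{\lambda t}x$. The first and last slots multiply $z_1$ by $R/m_1$ and by $m_1$. Let $(Z,U)$ be the value of $z$ at the end of slot $3k-2$, during which $z_1$ does not change. By causality, this value depends only on $\theta_1,\dots,\theta_{k-1}$.

The next slot maps it to $(Z,\ U-\theta_kZ\sin\phi)$, and the following slot rotates $S_0z$ through the angle $\theta_k\phi$. For $\theta_k=\pm1$ the first component becomes
$$Z\cos\phi-\frac{m_2}{m_1}\theta_k\sin\phi\,(U-\theta_kZ\sin\phi)=\frac{m_2}{m_1}\,(Z-\theta_kU\sin\phi).$$
Choose the signs successively so that $\theta_kUZ\le0$. Each of the $p$ rounds then multiplies $|z_1|$ by at least $m_2/m_1$, and $|z_1(t_*)|\ge R(m_2/m_1)^p$. ∎

**Proof of Theorem 3.** Write the points of the Cantor set as $\theta=\sum_{k\ge0}(1+\sigma_k)3^{-k-1}$ with $\sigma_k=\pm1$. Each $\sigma_k$ is locally constant on that set, so it extends to a smooth function $\sigma_k:\mathbb R\to[-1,1]$. Choose a smooth $\chi\ge0$, supported in $(-1,1)$, with $\sum_{k\in\mathbb Z}\chi(\cdot-k)=1$. Define
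$$H(z,\theta)=8z\sum_{k\ge0}\sigma_k(\theta)\,\chi(\log_2|z|-k),\qquad H(0,\theta)=0.$$
The sum is locally finite and vanishes for $|z|\le\tfrac12$. Hence $H$ is $C^\infty$. At most two terms are nonzero at any point, so $\partial H/\partial z$ is uniformly bounded.

For $j=0,\dots,3$, let $\omega_j\ge0$ be smooth and $4$-periodic, supported in $(j,j+1)$ modulo $4$, with integral one per period. The plant is
$$\dot x=\omega_0\,u\,e_2-\omega_1H(x_1,\theta)\,e_2+\tfrac\pi2\,\omega_2Jx-(\log2)\,\omega_3\,x.$$
It has the form required in Assumption 1, with $\psi=(x,\omega_0,\dots,\omega_3)$ and $G$ smooth. Assumption 2 holds with $x_d=0$ and $u_d=0$.

Let $\dot s_1=(\log2)(\omega_3-\tfrac14)s_1$ and $\dot s_2=\omega_0-\omega_1$, with $s_1(0)=1$ and $s_2(0)=0$. Both functions are periodic. Put $\zeta=s_1\cdot(x_1,\ x_2-s_2H(x_1,\theta))$. The feedback $u=H(x_1,\theta)$ gives
$$\dot\zeta=-\tfrac14(\log2)\zeta+\tfrac\pi2\omega_2J\zeta.$$
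By Remark 2, Assumption 3 holds on $\Theta=[0,1]$.

Over one period, the first component changes from $z$ to $\tfrac12(H(z,\theta)-U)$, where $U$ is the value of $x_2$ after the first slot. Suppose $|z|\ge1$ and the digits with $|k-\log_2|z||<1$ have not yet been fixed. By causality, $U$ is determined by the digits fixed earlier. Give the new digits a common sign, so that $H(z,\theta)=\pm8z$. For one of the two signs, the next value has modulus at least $4|z|$.

With that choice, all digits used in the next period have index greater than $\log_2|z|+1$, so they are again free. Continue from $z=1$, and set all unused digits equal to $1$. The resulting parameter gives $|x_1(4j)|\ge4^j$ for every $j$. ∎

**Proof of Proposition 1.** Steps 1–3 in the proof of Theorem 1 are unchanged. In Step 4, (18) holds with $\rho^*$ replaced by $\max\{\rho^*,\Phi\}$, which gives the stated estimate. All sizes lie in $[\Phi,r_0]$, where $h$ has a positive lower bound. ∎

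**Proof of Proposition 2.** Proceed in stages $l=1,2,\dots$. Stage $l$ starts at a time $T_l$, with $T_1=0$. It runs the controller of Theorem 1 for $\Theta_l$ with initial size $\rho_l=1+|x(T_l)-x_d(T_l)|$. Let $C_l$ be the corresponding overshoot. End the stage at the first abort, or as soon as
$$|x(t)-x_d(t)|=2C_l\rho_le^{-\lambda'(t-T_l)}.$$

During a stage the state is bounded. Sampling times cannot accumulate, because every finished epoch within the stage is complete. The solution therefore continues until the stage ends, or forever. The proof of Theorem 1 applies from any starting time, so a stage with $\theta\in\Theta_l$ never ends. Hence there is a last stage, and the exponential bound that it monitors holds for all later times. ∎
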